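# The Price of Never Revising a Split

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Hoeffding tree must be usable at every moment, and it never takes back a split. The trees it passes through are therefore nested, whereas the best trees of different sizes need not be. This paper determines what nesting costs. There is always a single growing tree that, for every $s$, matches the error of a batch tree with $s$ leaves by the time it has $s^4$ leaves. The exponent 4 cannot be lowered, even with uniformly distributed binary attributes, no noise, unlimited computation and full knowledge of the concept. For linear tests on $d$-dimensional numeric data, the optimal exponent is $\min_{r\ge1}(r+1+r^{-1}+\cdots+r^{2-d})$, whose first values are 1, 2, 3, 3.61 and 3.83. As a consequence, there are streams on which a learner that rebuilds its tree makes about $n^{1/2}$ mistakes in $n$ examples, while no learner that grows in the manner of a Hoeffding tree achieves an exponent below $4/5$.

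**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning—*concept learning*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms**

Decision trees, data streams, anytime algorithms, online bidding, lower bounds

## 1. INTRODUCTION

A batch learner chooses a decision tree once, knowing how much data and memory it has. A stream learner must offer a small tree early and a large one later. The Hoeffding tree algorithm and the VFDT system of Domingos and Hulten [7] do this by only ever splitting leaves. This is much of what makes them fast, and it means that each tree they offer remains at the top of all the later ones.

The usual guarantee for such learners compares them with the greedy tree that infinite data would produce. That tree is also built by splitting leaves, so the comparison cannot reveal whether permanence has a cost of its own. There are signs that it does. In [7], VFDT initialized with a C4.5 tree that was not over-pruned started out ahead and was eventually overtaken. Later systems have gained accuracy by replacing old splits [13]. These effects are usually attributed to splits chosen on too little evidence. But a split can be exactly right for a small tree and still be a burden to a large one, and no amount of evidence will cure this.

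We therefore ask the following question. *If splits may be chosen with perfect knowledge but never removed, how large must a growing tree be to keep up with the best tree of every size?*

The answer is a power law, and this paper finds its exact exponent. In general $s^4$ leaves suffice to match $s$, and no smaller power does. The lower bound already holds for noise-free concepts over independent fair bits. For linear tests in $d$ dimensions the exponent is smaller, and we determine it for every $d$. The loss carries over from leaves to examples. If trees with $s$ leaves can reach error $O(s^{-\alpha})$, a learner that rebuilds makes about $n^{1/(\alpha+1)}$ mistakes. With binary attributes, one that grows like a Hoeffding tree can be forced to make about $n^{4/(\alpha+4)}$, whatever heuristic and statistical test it uses.

The general upper bound adapts the doubling strategy of contract algorithms and online bidding [5, 16]. The main work lies in the dependence on dimension and in the lower bounds. Section 2 constructs the growing trees and Section 3 proves them optimal. Section 4 turns to streams and examines which assumptions are responsible for the loss. Related work and open problems follow.

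## 2. GROWING TREES

Examples $(\mathbf{x},y)$, with $y\in\{0,1\}$, are drawn from a distribution $P$. We consider two settings.

- In the *numeric setting of dimension $d$*, $\mathbf{x}\in\mathbb{R}^d$ and a test is a linear inequality $\mathbf{u}\cdot\mathbf{x}<\theta$. This includes ordinary threshold tests on any number of attributes that are linear functions of $d$ underlying factors.
- In the *binary setting*, which we denote by $d=\infty$, $\mathbf{x}$ is a sequence of bits and a test reads one bit.

The *cell* of a leaf is the set of points that reach it, and $|T|$ is the number of leaves of $T$. Let $\mathrm{err}(T)$ be the error of $T$ when its leaves are labeled optimally, that is, the sum over cells of the mass of the rarer class. Splitting a leaf never increases it.

DEFINITION 1. *We write $T\preceq T'$ if $T'$ can be obtained from $T$ by repeatedly splitting leaves. A* growth sequence *is a chain $T_1\preceq T_2\preceq\cdots$ with $|T_t|\le t$.*

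DEFINITION 2. *A* batch family *is a sequence of trees $B_1,B_2,\ldots$ with $|B_s|\le s$ and $\mathrm{err}(B_s)$ nonincreasing.*

The trees in a batch family may be optimal or produced by any other method, and need have nothing in common. Define

$$\rho_d=\min_{r\ge1}\ \sum_{i=0}^{d-1}r^{1-i},\tag{1}$$

and let $r_d$ be the minimizer. For $d=\infty$ the sum is $r^2/(r-1)$, so $\rho_\infty=4$. The finite sums are continuous, increase pointwise to this limit, and attain their minima in $[1,4]$. By compactness, $\rho_d$ increases to 4.

**Table 1: The optimal exponents, to two decimals.**

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $r_d$ | 1 | 1 | 1 | 1.52 | 1.76 | 1.88 | 2 |
| $\rho_d$ | 1 | 2 | 3 | 3.61 | 3.83 | 3.93 | 4 |

THEOREM 1. *For every distribution and batch family, there is a growth sequence with $\mathrm{err}(T_t)\le\mathrm{err}(B_s)$ whenever $t\ge s^4$. In the numeric setting, there is one for which this holds whenever $t\ge3\cdot2^d s^{\rho_d}$.*

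*Proof.* Choose budgets $1=b_0<b_1<\cdots$. Let $U_0$ be a single leaf. Form $U_k$ by replacing every leaf of $U_{k-1}$ with a copy of $B_{b_k}$, omitting tests that have an empty branch. The cells of $U_k$ are the nonempty intersections of one cell from each of $B_{b_1},\ldots,B_{b_k}$. Making the splits of $U_1,U_2,\ldots$ one at a time gives a growth sequence.

The case $s=1$ is trivial. If $b_{k-1}<s\le b_k$, then $\mathrm{err}(U_k)\le\mathrm{err}(B_s)$, so it remains to bound $|U_k|$. For the first claim take $b_k=2^{2^k}$ for $k\ge1$. Then $s\ge2^{2^{k-1}}$, and

$$|U_k|\le b_1\cdots b_k\le2^{2^{k+1}}\le s^4.$$

For the second claim take $b_k=\lceil2b_{k-1}^{r_d}\rceil$. We show that only the last $d$ factors of this product matter. Suppose $k\ge d$. Mark one point in each cell of $U_k$, and replace each cell of each $B_{b_j}$ by the convex hull of the marked points in it. Each cell of $U_k$ then contains the nonempty intersection of its $k$ hulls. Let $\mathbf{v}$ be the lexicographically least point of that intersection.

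The points lexicographically below $\mathbf{v}$ form a convex set that misses the intersection. By Helly's theorem, this set already misses the intersection of some $d$ of the hulls. Thus $\mathbf{v}$ is the least point common to those $d$ hulls, and they determine it. Different cells of $U_k$ have different points $\mathbf{v}$. Since $b_j\ge2b_{j-1}$,

$$|U_k|\le\sum_{k\ge j_1>\cdots>j_d\ge1}b_{j_1}\cdots b_{j_d}\le2^d\,b_kb_{k-1}\cdots b_{k-d+1}.$$

The final bound is trivially true for $k<d$ if missing factors are read as 1. We have $b_k\le3b_{k-1}^{r_d}$, and $b_{k-i}\le b_{k-1}^{r_d^{1-i}}$ for $i\ge1$. Therefore $|U_k|\le3\cdot2^d\,b_{k-1}^{\rho_d}$. □

For later use, note that in both settings

$$2b_{k-1}\le b_k=O(b_{k-1}^{r_d}),\qquad |U_k|=O(b_{k-1}^{\rho_d}).\tag{2}$$

The construction looks wasteful, since it stacks whole trees on top of one another and makes no attempt to reuse their tests. We show next that no method has a better exponent.

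## 3. LOWER BOUNDS

DEFINITION 3. *A distribution is* $\alpha$-approximable, *for $\alpha>0$, if $y$ is a function of $\mathbf{x}$ and some batch family has $\mathrm{err}(B_s)=O(s^{-\alpha})$. In the binary setting we also require that $B_s$ test only the first $s$ attributes.*

By Theorem 1, such a distribution has a growth sequence with $\mathrm{err}(T_t)=O(t^{-\alpha/\rho_d})$.

THEOREM 2. *For every $d\le\infty$ and $\alpha>0$, there is an $\alpha$-approximable distribution on which no growth sequence has $\mathrm{err}(T_t)=O(t^{-\gamma})$ for any $\gamma>\alpha/\rho_d$. In the binary setting, its attributes are independent fair bits.*

Thus the exponents in Theorem 1 are optimal, even if the growing tree may exceed the batch error by a constant factor. We will assemble the distribution from finite pieces. Fix $\alpha$ for the rest of this section.

DEFINITION 4. *A* $(\rho,\eta)$-trap *with sizes $s_1<\cdots<s_K$ is a measure on examples, of total mass at most one and with $y$ a function of $\mathbf{x}$, that has two properties.*

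*(T1) There are labeled trees $F_0,\ldots,F_K$, where $F_0$ is a leaf predicting 0 and $|F_i|\le s_i$ for $i\ge1$. The error of $F_i$ is at most $s_{i+1}^{-\alpha}$ for $i<K$, and the error of $F_K$ is zero.*

*(T2) No chain $T_1\preceq\cdots\preceq T_K$ has $|T_i|\le s_i^{\rho}$ and $\mathrm{err}(T_i)\le s_i^{-\alpha-\eta}$ for all $i$.*

From a chain violating (T2) we will extract a sequence of bids for a bidding game in which only the last $d$ bids are charged. The following lemma rules the sequence out.

LEMMA 1. *Let $d$ be finite, $0<\rho<\rho_d$ and $C\ge1$. For all large enough $K$, no integers $0<a_1<\cdots<a_m$ with $a_1\le C$ and $a_m\ge K$ satisfy*

$$\sum_{i=0}^{d-1}a_{k+1-i}\le\rho a_k+C\qquad(1\le k<m),\tag{3}$$

*where terms with nonpositive index are omitted.*

*Proof.* Let $\Lambda=\rho+C$. Equation 3 gives $a_{k+1}\le\Lambda a_k$, so $m\to\infty$ as $K\to\infty$. Fix $k_0\ge d$ with $\rho+C/k_0<\rho_d$. Let $p=m-k_0$ and $r=(a_m/a_{k_0})^{1/p}\ge1$. For $0\le i<d$,

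$$\prod_{k=k_0}^{m-1}\frac{a_{k+1-i}}{a_k}\ge\Lambda^{-d^2}r^{(1-i)p}.$$

For $i=0$ and $i=1$ the product is $r^p$ and 1, respectively. For $i\ge2$ it telescopes to $\prod_{l=1}^{i-1}a_{k_0-l}/a_{m-l}$, whose $l$th factor is at least $\Lambda^{-l}r^{-p}$.

Now divide Equation 3 by $a_k\ge k_0$ and average over $k_0\le k<m$. The inequality of arithmetic and geometric means gives

$$\rho+C/k_0\ \ge\ \Lambda^{-d^2/p}\sum_{i=0}^{d-1}r^{1-i}\ \ge\ \Lambda^{-d^2/p}\rho_d.$$

This is false for large $p$. □

### 3.1 Numeric attributes

The numeric trap consists of finer and finer stripes, each family running in a new direction. A finer family makes all coarser ones unnecessary, but a growing tree must cut it across those it has already used.

LEMMA 2. *Let $d$ be finite and $0<\rho<\rho_d$. There is a $K$ such that, for every $\eta>0$, the numeric setting has $(\rho,\eta)$-traps with $K$ sizes and arbitrarily large $s_1$.*

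*Proof.* Take $K$ from Lemma 1 with $C=5$. For $1\le j\le K$, let $\mathbf{u}_j$ be $(1,j,\ldots,j^{d-1})$, scaled so that its entries sum to one. Any $d$ or fewer of these vectors are linearly independent. For a large integer $N$ and $\mathbf{x}\in[0,1)^d$, define

$$\sigma_j(\mathbf{x})=\lfloor N^j\,\mathbf{u}_j\cdot\mathbf{x}\rfloor\bmod2,\qquad I(\mathbf{x})=\min\{i:\sigma_i(\mathbf{x})=\cdots=\sigma_K(\mathbf{x})\}.$$

The class is $\sigma_K(\mathbf{x})$, the density is $N^{-\alpha I(\mathbf{x})}$, and $s_i=N^i$. Let $F_i$ compute $\sigma_i$, using $N^i$ leaves. It errs only where $I>i$, and the total mass is at most $N^{-\alpha}$. This proves (T1).

The *width* of a set along a vector $\boldsymbol\xi$ is the length of the range of $\boldsymbol\xi\cdot\mathbf{x}$ on it. Let $L$ be a constant, chosen below, that depends only on $K$ and $d$. Call a convex subset of the cube *$j$-thin* if it has width at most $L$ along some vector

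$$\boldsymbol\xi=\sum_{l\le j}m_lN^l\mathbf{u}_l,\qquad m_l\in\mathbb{Z},\quad|m_l|\le L,\quad m_j\ne0.$$

Convex subsets of a $j$-thin set are $j$-thin.

**Cells that are not thin are impure.** Let $D$ be a convex subset of the cube, of positive volume, that is not $j$-thin for any $j\ge i$. We claim that each of the events $\sigma_i=\cdots=\sigma_K=0$ and $\sigma_i=\cdots=\sigma_K=1$ occupies at least a fraction $2^{-K-1}$ of its volume.

In terms of the phases $N^l\mathbf{u}_l\cdot\mathbf{x}\bmod2$, for $i\le l\le K$, either event is a box of relative measure at least $2^{-K}$ in a torus. Approximate its indicator from below by a continuous function, and that function uniformly by a trigonometric polynomial. After subtracting the approximation error, we obtain a trigonometric polynomial below the indicator with constant term at least $\frac34 2^{-K}$. This polynomial does not depend on $N$. If $L$ exceeds its degree, every other term is a multiple of some $\cos(\pi\boldsymbol\xi\cdot\mathbf{x}+\phi)$, where $D$ has width $W>L$ along $\boldsymbol\xi$.

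Let $g$ be the density of $\boldsymbol\xi\cdot\mathbf{x}$ for $\mathbf{x}$ uniform on $D$. The volumes of parallel slices of a convex body form a unimodal function (Brunn's theorem; see [14]), so $g$ has total variation $2\max g$. The two cones from the largest slice to the extreme points along $\boldsymbol\xi$ show that $\max g\le d/W$. Integration by parts now bounds the absolute mean of the cosine by $2d/(\pi W)<d/L$. For large enough $L$, the nonconstant terms together contribute at most $\frac14 2^{-K}$, which proves the claim.

Both events imply $I\le i$, and they have opposite classes. Hence such a cell contributes at least

$$2^{-K-1}N^{-\alpha i}\,\mathrm{vol}(D)\tag{4}$$

to the error.

**Cells that are thin in several directions are small.** Suppose $D$ is $j$-thin for every $j\in J$, and that the $\mathbf{u}_j$ with $j\in J$ are linearly independent. Complete them to a basis with coordinate vectors, along which $D$ has width at most one. The vector witnessing $j$-thinness is $N^j(m_j\mathbf{u}_j+O(1/N))$. For large $N$, the witnesses and the coordinate vectors therefore have absolute determinant at least a positive constant times $N^{\sum_{j\in J}j}$. The set $D$ lies in the parallelepiped given by the width bounds, so

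$$\mathrm{vol}(D)\le A\,N^{-\sum_{j\in J}j},\tag{5}$$

where $A$ depends only on $K$ and $d$.

**Extracting the bids.** Suppose a chain violates (T2). Draw $\mathbf{x}$ uniformly from the cube, and let $D_i$ be its cell in $T_i$, intersected with the cube. By Equation 4, the probability that $D_i$ is not $j$-thin for any $j\ge i$ is at most $2^{K+1}N^{-\eta}$. Since $|T_i|\le N^{\rho i}$, the probability that $\mathrm{vol}(D_i)<N^{-\rho i}/(2K)$ is at most $1/(2K)$. For large $N$, some $\mathbf{x}$ avoids all $2K$ of these events. Fix it.

Put $a_0=0$. While $a_k<K$, let $a_{k+1}\ge a_k+1$ be an index for which $D_{a_k+1}$ is $a_{k+1}$-thin. The cells are nested, so this cell is also thin for $a_1,\ldots,a_k$. Apply Equation 5 to the last $d$ of these $k+1$ indices, or to all of them if there are fewer. Comparing with the lower bound on volume gives, once $N\ge2KA$,

$$\sum_{i=0}^{d-1}a_{k+1-i}\le\rho(a_k+1)+1\le\rho a_k+5.$$

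The case $k=0$ gives $a_1\le5$, and the sequence ends at $K$. This contradicts Lemma 1. □

### 3.2 Uniform binary attributes

The preceding trap weights the instance space so that unrelated trees almost always agree. With uniform attributes this is impossible, because trees that read disjoint bits make independent predictions. We use a concept with levels instead, in which a higher level occasionally overrules the lower ones. A batch tree checks the levels from the top down and evaluates only the one that matters. A growing tree must either pay to look ahead or risk evaluating a level that is later overruled.

For this to work, being overruled several times must be almost as likely as the last overruling alone. Yet the next overruling must be invisible to a tree that has not paid to look for it. The keys below reconcile these two requirements.

LEMMA 3. *Let $0<\rho<4$. There is a $K$ such that, for every $\eta>0$, there are $(\rho,\eta)$-traps with $K$ sizes and arbitrarily large $s_1$ whose attributes are independent fair bits. The class depends on a number of bits polylogarithmic in $s_1$, and any number of irrelevant bits may be present.*

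*Proof.* Choose a finite $d'$ with $\rho_{d'}>\rho$, and take $K$ from Lemma 1 with dimension $d'$ and $C=d'+9$. Let $w$ be a large integer. Asymptotic statements refer to $w\to\infty$ with $K$, $\alpha$ and $\eta$ fixed. Put

$$s_i=2^{(i+2)w},\qquad\ell_0=0,\qquad\ell_i=\lceil\alpha(i+2)w\rceil+1\quad(1\le i\le K),\qquad Q=2w^2.$$

A *key of level $i$* is a sequence $((j_1,q_1),\ldots,(j_k,q_k))$ with $0=j_0<j_1<\cdots<j_k=i$ and $q_l\in\{1,\ldots,Q\}$. This key *owns* $\ell_{j_k}-\ell_{j_{k-1}}$ attributes, called *lock bits*. Different keys own disjoint bits. A key is *open* if all the bits owned by it and by its prefixes are 1. There are $\ell_i$ such bits, and there are at most $(Q+1)^K$ keys in all.

Each level $i$ also has a block $z_i$ of $w$ attributes and a block $v_i$ of $iw$ attributes. Fix a map $H_i$ from the values of $z_i$ to the keys of level $i$ with the following property. On every subcube with at least $\sqrt w$ free bits, each key occurs with between $1/2$ and $3/2$ times the uniform frequency. A random map has this property for large $w$: by the Chernoff bound, a given subcube and key fail with probability at most $2\exp(-2^{\sqrt w}/(12(Q+1)^K))$, and there are only $3^w$ subcubes.

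Level $i$ is *open* if the key $H_i(z_i)$ is open, which has probability $2^{-\ell_i}$. The class is the parity of $v_i$ for the highest open level $i$, and is 0 if no level is open.

**The batch trees.** Let $F_i$ read $z_i$ and then the corresponding $\ell_i$ lock bits. At the first zero it continues as $F_{i-1}$. If there is none, it computes the parity of $v_i$. Then

$$|F_i|\le2^w\left(2^{iw}+\ell_i|F_{i-1}|\right),$$

so $|F_i|\le(\ell_K+1)^i\,2^{(i+1)w}\le s_i$ for large $w$. The tree errs only if a level above $i$ is open. For $i<K$, this has probability at most $\sum_{j>i}2^{-\ell_j}\le s_{i+1}^{-\alpha}$. This proves (T1).

**Planted distributions.** For levels $\mathbf{a}=(a_1<\cdots<a_k)$, define a distribution $P_{\mathbf{a}}$ as follows. Draw $q_1,\ldots,q_k$ independently and uniformly, and let $\kappa_l=((a_1,q_1),\ldots,(a_l,q_l))$. For each $l$, draw $z_{a_l}$ uniformly from $H_{a_l}^{-1}(\kappa_l)$, and set the bits owned by $\kappa_l$ to 1. All other bits are uniform.

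Let $\Gamma=(2(Q+1)^K)^K$, which is polynomial in $w$. Relative to the uniform distribution, $P_{\mathbf{a}}$ has density at most $\Gamma2^{\ell_{a_k}}$. Its marginal on the bits that are not lock bits has density at most $\Gamma$.

Suppose a chain violates (T2). We claim that, with $P_{\mathbf{a}}$-probability $1-o(1)$, the path of an example through $T_{a_k}$ reads

1. at most $\rho(a_k+2)w+\sqrt w$ bits that are not lock bits,
2. at most $w^2$ bits in all, and
3. every bit of $v_{a_k}$.

The tree has at most $2^{\rho(a_k+2)w}$ leaves. By the two density bounds, the leaves violating property 1 have total probability at most $\Gamma2^{-\sqrt w}$, and those violating property 2 have total probability at most $2^{O(w)-w^2}$.

For property 3, note that level $a_k$ is open. A higher level $j$ needs at least $\ell_j-\ell_{a_k}$ unplanted lock bits to be 1. Thus the class equals the parity of $v_{a_k}$ with probability $1-o(1)$. Label $T_{a_k}$ optimally for the uniform distribution. Its error under $P_{\mathbf{a}}$ is then at most

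$$\Gamma2^{\ell_{a_k}}s_{a_k}^{-\alpha-\eta}\le4\Gamma s_{a_k}^{-\eta}=o(1).$$

But $v_{a_k}$ is uniform and independent of all other bits. A leaf that does not read all of it therefore disagrees with its parity with conditional probability $1/2$. The claim follows.

**Planting one more level goes unnoticed.** Let $j>a_k$, and let $\mathbf{a}'$ be $\mathbf{a}$ followed by $j$. Let $D$ be a subcube that fixes at most $w^2$ bits and leaves at least $\sqrt w$ bits of $z_j$ free. Then

$$P_{\mathbf{a}'}(D)\ge P_{\mathbf{a}}(D)/6.\tag{6}$$

To see this, condition on $q_1,\ldots,q_k$. For at least half of the $Q$ values of $q_{k+1}$, the subcube fixes no bit owned by $\kappa_{k+1}$. Given such a value, both distributions are products over blocks, and the two probabilities of $D$ differ only in the factor for $z_j$. By Bayes' rule their ratio is

$$\frac{\Pr[H_j(z_j)=\kappa_{k+1}\mid z_j\text{ agrees with }D]}{\Pr[H_j(z_j)=\kappa_{k+1}]}\ge\frac13,$$

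where $z_j$ is uniform. Averaging gives Equation 6.

**Extracting the bids.** Say that a path *scans* level $j$ if it leaves fewer than $\sqrt w$ bits of $z_j$ unread. Start with $a_1=1$, and let $G_1$ be the whole space. We maintain a set $G_k$, a union of cells of $T_{a_k}$, with

$$P_{(a_1,\ldots,a_k)}(G_k)\ge(12K)^{1-k}.$$

The paths to these cells read all of $v_{a_1},\ldots,v_{a_{k-1}}$, and scan every level below $a_k$ other than possibly $a_1,\ldots,a_{k-1}$.

Discard the cells in $G_k$ that violate one of properties 1–3. For large $w$, at least half of its probability remains. Group the remaining cells by the first level above $a_k$ that they do not scan, using $K+1$ if there is none. There are at most $K$ groups. Let $G_{k+1}$ be the most probable group, and let $a_{k+1}$ be its level. If $a_{k+1}\le K$, then Equation 6 and $T_{a_k}\preceq T_{a_{k+1}}$ show that the invariant is preserved. Otherwise we stop.

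In either case, a path of $T_{a_k}$ leading into $G_{k+1}$ reads all of $v_{a_1},\ldots,v_{a_k}$ and scans at least $a_{k+1}-1-k$ levels. By property 1,

$$w\sum_{l\le k}a_l+(w-\sqrt w)(a_{k+1}-1-k)\le\rho(a_k+2)w+\sqrt w.$$

For large $w$ this implies $a_{k+1}+\sum_{l\le k}(a_l-1)\le\rho a_k+10$. Keeping only the last $d'-1$ terms of the sum gives Equation 3 with dimension $d'$ and $C=d'+9$. The sequence runs from 1 to $K+1$, contradicting Lemma 1. □

### 3.3 Combining the traps

*Proof of Theorem 2.* Choose positive $\rho^{(m)}<\rho_d$ increasing to $\rho_d$. For $m=1,2,\ldots$, take a $(\rho^{(m)},1/m)$-trap with $K_m$ sizes, and let $S_m$ be its smallest size. Choose the $S_m$ increasing and so large that $S_m^{1/m}\ge\max(2^m,K_m)$, and that $S_m$ exceeds $m+2$ plus the total size of the error-free trees of all earlier traps.

Give trap $m$ weight $2^{-m}$. In the numeric setting, translate it to $[m,m+1)^d$, and put any leftover probability on the origin with class 0. In the binary setting, give the traps disjoint attributes and add a sequence of selector bits. Trap $m$ determines the class when the first selector bit equal to 1 is the $m$th. List the attributes trap by trap, each trap preceded by its selector bit. We may take $S_m$ larger than the number of attributes listed up to the end of trap $m$.

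For $S_m\le s<S_{m+1}$, consider the tree that separates the first $m$ traps, is exact on those before $m$, and predicts 0 on those after $m$. On trap $m$ it uses the last $F_i$ with $s_i\le s$. It has at most $2s$ leaves and error at most $s^{-\alpha}$. Hence the distribution is $\alpha$-approximable.

Restricting a chain to trap $m$ leaves a chain of trees that are no larger, with errors at most $2^m$ times as great. Property (T2) for large $m$ therefore yields the following.

> (∗) For every $0<\rho<\rho_d$ and $\eta>0$, there are arbitrarily large $s_1<\cdots<s_K$ with $K\le s_1^\eta$ such that no chain has $|T_i|\le s_i^\rho$ and $\mathrm{err}(T_i)\le s_i^{-\alpha-\eta}$ for all $i$.

Suppose a growth sequence has error $O(t^{-\gamma})$ with $\gamma>\alpha/\rho_d$. Choose $\rho<\rho_d$ and $\eta>0$ with $\gamma\rho>\alpha+\eta$. Its trees at times $\lfloor s_i^\rho\rfloor$ contradict (∗). □

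## 4. LEARNING FROM A STREAM

### 4.1 Mistake bounds

Now let independent examples arrive one at a time. The learner predicts each class before seeing it, and $M(n)$ is its expected number of mistakes on the first $n$ examples.

DEFINITION 5. *A* permanent-split learner *starts from a single leaf and predicts with its current tree. It may relabel leaves freely between examples. Its only other action is to split a leaf that, while a leaf, has received examples of both classes.*

The Hoeffding tree algorithm is such a learner for any heuristic and confidence level. So is VFDT, for any tie threshold, when run without initialization or rescans. The definition also admits learners that are randomized, store their examples, or know $P$. Below, $\tilde O$ hides logarithmic factors.

THEOREM 3. *Let $d\le\infty$, $\alpha>0$ and $\beta=\rho_d/(\alpha+\rho_d)$.*

*(a) On the distribution of Theorem 2, no permanent-split learner has $M(n)=O(n^{\beta'})$ for any $\beta'<\beta$.*

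*(b) On every $\alpha$-approximable distribution, some permanent-split learner has $M(n)=\tilde O(n^\beta)$. If $r_d(1+\alpha)\le\alpha+\rho_d$, a single learner that knows only $\alpha$ and $d$ achieves this on all of them.*

*(c) A learner that knows only $\alpha$ and $d$, and may rebuild its tree, achieves $M(n)=\tilde O(n^{1/(\alpha+1)})$ on all of them.*

*Proof.* For (a), let $T^{(n)}$ be the tree after $n$ examples. Call an example *rare* if it belongs to the class of smaller mass in the leaf it reaches, with ties broken in a fixed way. Given the past, example $n+1$ is rare with probability $\mathrm{err}(T^{(n)})$, and it is misclassified with at least that probability. Each split requires a rare example of its own, and $\mathrm{err}(T^{(n)})$ is nonincreasing. Therefore

$$E|T^{(n)}|\le1+M(n),\qquad E[\mathrm{err}(T^{(n)})]\le M(n)/n.\tag{7}$$

Suppose $M(n)=O(n^{\beta'})$ with $0\le\beta'<\beta$. Choose $\rho<\rho_d$ such that $\zeta=\rho-\beta'(\alpha+\rho)>0$, and apply (∗) with $\eta=\zeta/3$. Let $T_i$ be the tree after $\lceil s_i^{\alpha+\rho}\rceil$ examples. By Equation 7,

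$$E|T_i|=O(s_i^{\rho-\zeta}),\qquad E[\mathrm{err}(T_i)]=O(s_i^{-\alpha-\zeta}).$$

By Markov's inequality, the probability that some $T_i$ has more than $s_i^\rho$ leaves or error above $s_i^{-\alpha-\eta}$ is $O(Ks_1^{-2\zeta/3})=O(s_1^{-\zeta/3})$. This is less than one for large $s_1$, contradicting (∗).

For (b) and (c) we use a standard consequence of the relative deviation bounds of Vapnik and Chervonenkis [4, Section 5]. In a class of VC dimension $V$, the classifier with least error on $n$ training examples has expected error at most twice the best in the class plus $O(V\log n/n)$. Trees with at most $s$ leaves, restricted to the first $s$ attributes in the binary setting, have $V=O(s\log s)$. The best such tree on the training data thus has expected error

$$\tilde O(s^{-\alpha}+s/n).\tag{8}$$

Rebuilding after each example with $s=\lceil n^{1/(\alpha+1)}\rceil$ and summing gives (c).

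For (b), take the budgets of Theorem 1, and begin phase $k$ after $n_k=\lceil b_{k-1}^{\alpha+\rho_d}\rceil$ examples. At that point obtain a labeled tree $\hat B_k$ with at most $b_k$ leaves and expected error $\tilde O(b_k^{-\alpha})$. A learner that knows $P$ takes it from the batch family. Under the stated condition, Equation 2 gives $b_k^{1+\alpha}=O(n_k)$, so by Equation 8 it can instead be learned from the examples seen so far. Stack these trees to form $U_k$ as before.

During phase $k$, the learner's tree $T$ satisfies $T\preceq U_k$. A leaf of $T$ that is also a leaf of $U_k$ predicts as $\hat B_k$ does. Any other leaf predicts the class of the last example it received, or 0 if there was none. When such a leaf makes a mistake and has received both classes, it is split as in $U_k$. It therefore makes at most two mistakes in the phase.

For $n_k<n\le n_{k+1}$, the expected number of mistakes in phase $k$ up to time $n$ is consequently

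$$O(b_{k-1}^{\rho_d})+n\cdot\tilde O(b_k^{-\alpha})=\tilde O(n^\beta),$$

because $b_{k-1}^{\alpha+\rho_d}\le n\le2b_k^{\alpha+\rho_d}$. Only $O(\log n)$ phases begin before time $n$. □

The condition in (b) holds for every $\alpha$ when $d\le3$, and for $\alpha\le2$ in the binary setting. For example, take binary attributes and $\alpha=1$. Up to logarithmic factors, a learner that rebuilds reaches an average error of $\epsilon$ within $\epsilon^{-2}$ examples. The best power that a permanent-split learner can guarantee is $\epsilon^{-5}$. The learners in (b) and (c) serve to establish these exponents, and we make no claim that they are computationally efficient.

### 4.2 Lesion studies

We now alter the assumptions one at a time to see which of them cause the loss.

**Allowing deletions.** Suppose a split whose children are leaves may be deleted, so that replacing a subtree costs one deletion for each of its splits. By starting afresh at every power of two, we can match each $B_s$ with at most $2s$ leaves and $2s$ deletions. In the numeric setting, polynomially fewer deletions do not improve the exponent at all.

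THEOREM 4. *Let $d$ be finite, $0<\rho<\rho_d$, $0<\gamma<1$ and $c>0$. There are a distribution and a batch family for which no sequence of splits and deletions has the following property: for every $s$, it reaches error at most $\mathrm{err}(B_s)$, and on first doing so it has at most $cs^\rho$ leaves and has made at most $cs^{1-\gamma}$ deletions.*

*Proof.* Use the construction of Lemma 2, and let $B_s$ be the best $F_i$ with at most $s$ leaves. Normalizing the measure does not affect comparisons between errors. Since $N$ can be arbitrarily large, we may absorb $c$ by changing $\rho$ and $\gamma$ slightly. Choose $i_0$ such that $(1-\gamma)(i+1)\le i-\frac12$ for all $i\ge i_0$. Take $K>i_0$ from Lemma 1 with $C=4i_0+5$.

Let $T_i$ be the first tree that matches $B_{N^i}$. These trees occur in order, and satisfy the size and error bounds in (T2) with $\eta=\alpha/K$. The proof of Lemma 2 used the chain property only to show that the cells $D_i$ are nested.

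Each deletion removes two leaves. By Equation 5, a cell that is $j$-thin for some $j\ge i$ has volume at most $AN^{-i}$. For $i_0\le i<K$, the probability that $D_i$ is such a cell and is removed before $T_{i+1}$ is thus at most

$$2N^{(1-\gamma)(i+1)}AN^{-i}\le2AN^{-1/2}.$$

Add these events to those that $\mathbf{x}$ must avoid. Then $D_{i_0}\supseteq\cdots\supseteq D_K$. Extracting bids from $a_0=i_0-1$ onward gives $a_1\le\rho i_0+1$ and Equation 3, contradicting Lemma 1. □

**Allowing only two attributes.** The exponent $\rho_2=2$ is already needed for ordinary threshold tests on two attributes. In Lemma 2, let $\mathbf{u}_1=\cdots=\mathbf{u}_{K-1}=(1,0)$ and $\mathbf{u}_K=(0,1)$. Equation 4 did not use linear independence, so the bids can be extracted as before. At the last bid, Equation 5 gives $K+a_k\le\rho(a_k+1)+1$, where $a_k<K$. Hence $\rho\ge2-2/K$, and there are traps for every $\rho<2$.

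**Dropping the anytime requirement.** Theorem 2 forces a loss at infinitely many sizes, and it cannot be strengthened to all sizes. If the budgets in Theorem 1 grow fast enough, then $|U_k|=b_k^{1+o(1)}$, and the growing tree is nearly as small as the batch tree at each budget. The loss comes from requiring both that splits be permanent and that the tree be good at all times.

## 5. RELATED WORK

Most analyses of Hoeffding trees [7] concern the reliability of individual splits. Amoukou et al. [1] give split tests that remain valid under optional stopping, and Köbschall et al. [12] restrain growth with a complexity penalty. Denil et al. [6] prove consistency for an online random forest. Mourtada et al. [15] obtain minimax rates on smoothness classes with Mondrian partitions, which can be refined online. Our results show that this absence of loss does not extend to classes defined by how well trees approximate the concept. ID5R [17] and the Extremely Fast Decision Tree [13] revise splits in order to follow the greedy batch tree. The benefit of revision shown here is of another kind, since it persists when the distribution is known.

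Kearns and Mansour [11] bound the size of greedy trees under a weak learning assumption. Blanc, Lange and Tan [3] prove superpolynomial lower bounds for particular top-down heuristics. Those bounds depend on how splits are selected, and ours apply to every way of selecting them. Theorem 1 shows that nesting alone never forces a superpolynomial loss. We are not aware of earlier bounds on the cost of nesting for decision trees of different sizes.

The closest ideas come from outside tree learning. Russell and Zilberstein [16] use doubling to make a contract algorithm interruptible with a fourfold slowdown. Chrobak et al. [5] relate incremental medians to online bidding, where the optimal ratio is 4 for deterministic strategies and $e$ for randomized ones. The first claim of Theorem 1 is that doubling strategy applied to the logarithm of tree size. In our problem randomization does not help, by Theorem 3(a). The cost of nesting has also been studied in source coding [8] and hierarchical clustering [2].

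Several tools in the proofs are borrowed. Lemma 1 is an instance of the optimality of geometric sequences in search games [9]. The use of lexicographic minima with Helly's theorem is standard [14, Section 8.1]. The maps $H_i$ are extractors for bit-fixing sources [10].

## 6. FUTURE WORK

Two exponents remain undetermined. The first is for single-attribute tests on exactly $d\ge3$ numeric attributes, where our results place it between 2 and $\rho_d$. The second is the mistake exponent for a learner that does not know $P$, when the condition in Theorem 3(b) fails. In that range our learner may need its next tree before it has enough data to find it, and the true exponent may exceed $\beta$. Our hard distributions are deliberately constructed, and we have not measured how much of the loss occurs on real streams. Other directions include characterizing the distributions whose good trees can be nested, extending Theorem 4 to uniform binary attributes, and designing fast learners that schedule revisions according to tree size.

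## 7. CONCLUSION

This paper determined the worst-case cost of growing a decision tree by permanent splits. Matching every batch tree with $s$ leaves takes the fourth power of $s$ in general, even for noise-free concepts over uniform bits, and the power $\rho_d$ for linear tests in $d$ dimensions. The same exponents limit how quickly learners in the style of the Hoeffding tree can improve on a stream. Better heuristics and better confidence bounds cannot remove this cost, while rebuilding the tree each time its size doubles does.
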